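# WHEN ONE PRECISE SAMPLE PER WEIGHT SUFFICES TO LEARN A SUM OF RIDGE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many point values are needed to learn $f(x)=\sum_{i=1}^m g_i(a_i^Tx)$ uniformly on the unit ball of $\mathbb R^d$, when the directions $a_i$ and the profiles $g_i$ are all unknown. Let the profiles be bounded and analytic in a fixed neighbourhood of $[-1,1]$, and let the values be accurate to polylogarithmically many bits. We give a non-adaptive, randomized, polynomial time scheme that reaches accuracy $\epsilon$ with $md+O(m^3\log^2(m/\epsilon))$ samples. It assumes no separation, independence or conditioning. For small $\epsilon$, the count is optimal up to a constant factor whenever its first term dominates and $m\ge2$. Lowering the exponent 3 in polynomial time would give an efficient test for superlinear rank of cubic forms.

The cubic term disappears if the directions are randomly perturbed and two prescribed derivatives of each profile are bounded away from zero at the origin. Then $(m+1)d+O(md^{3/4}+m\log(m/\epsilon))$ samples suffice in polynomial time, for every $m$ polynomial in $d$.

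***Index Terms—*** Sums of ridge functions, sampling complexity, uniform approximation, low rank recovery

## 1. INTRODUCTION

A function of many variables is often available only through its values, each of which costs an experiment, a simulation or a call to a trained model. Finite smoothness does not make such a function learnable: with $s$ derivatives, accuracy $\epsilon$ takes on the order of $\epsilon^{-d/s}$ samples. One therefore looks for structure. We study the model behind projection pursuit and two-layer neural networks,

$$f(x)=\sum_{i=1}^m g_i(a_i^Tx). \tag{1}$$

Its directions contain $md$ weights. Our question is whether an efficient scheme can manage with about one sample per weight.

**Previous work:** For $m=1$, Cohen et al. [1] and Fornasier et al. [2] treated compressible directions. Tyagi and Cevher [3] removed compressibility by recovering a low rank matrix of gradients. They need $O(d)$ samples if $g'(0)\neq0$ and $O(d^4)$ if $g'(0)=0\neq g''(0)$, and they leave $m>1$ for future work. The bounds in [2, 3] and in the sequel [4] depend on a conditioning parameter of the gradients. Without such a condition, finitely smooth profiles need exponentially many samples [5]. For a single analytic profile, Zaitseva et al. [6] dispensed with conditioning, using $O(d\log^2(d/\epsilon))$ adaptive, high precision samples.

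For $m>1$, the Hessian methods of [7, 8] assume incoherent directions and a conditioning bound. They use at least $m$ Hessians and stop below $m=d^2$. Liu [9] learns any number of Lipschitz ridge functions from polynomially many values with inverse polynomial noise. He requires separated directions and queries far outside the ball. Further results exploit a known profile, namely the ReLU [10, 11] or the exponential, for which $m(d+1)$ samples suffice [12]. For unknown profiles we know of no bound of order $md$ that is free of conditioning assumptions, or that holds for $m\gg d$.

**Our contribution:** We prove a bound of each kind, for high precision samples.

- *Arbitrary sums.* With analytic profiles, $md+O(m^2\min(m,d)\log^2(m/\epsilon))$ random samples suffice in polynomial time (Theorem 2). Directions may collide, terms may cancel, and the profiles may vanish to any order at the origin.
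- *Wide sums.* With randomly perturbed directions and a non-degeneracy condition at the origin, $(m+1)d+O(md^{3/4})$ samples reveal all directions, for any polynomial $m$. Analytic profiles then cost $O(m\log(m/\epsilon))$ more (Theorem 3).
- *Limits.* For $2\le m\le d$ and small $\epsilon$, order $md$ samples are necessary in the worst case (Theorem 4). The cubic term can be removed with unlimited computation, and we relate it to an open problem on tensor rank (Propositions 2 and 3). For exact samples and classes defined by bounds on all derivatives, quasi-analyticity separates linear from exponential dependence on $d$ (Corollary 1).

Several ingredients are classical in exact algebra. These are the elimination of redundant variables [13], the learning of polynomials as matrix products [14, 15, 16], and tensor decomposition by diagonalizing Hankel matrices [17, 18]. We add two things. Combining Remez's inequality with a leave-one-out argument, as used in smoothed analysis [19], makes the first two techniques stable with no lower bound on any singular value of the data. For wide sums, derivatives of logarithmic order give $m\times m$ Hankel matrices that cost far fewer than $m^2$ samples.

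**Organization:** Section 2 fixes the model and collects three tools. Section 3 analyses the two schemes and proves the lower bounds. Section 4 concludes.

## 2. PROBLEM SETUP AND ASSUMPTIONS

Let $B$ be the Euclidean unit ball, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the supremum norm on $B$. We consider (1) with $a_i\in B$. A query at $x\in B$ returns $f(x)$ with an adversarial error of at most $\nu$. Throughout, $0<\epsilon,\delta\le 1/2$. Time is counted in real arithmetic operations. Our polynomial time bounds are polynomial in $d$, $m$ and the logarithms of the accuracy and conditioning parameters, and they cover evaluation of the output.

For $0<\rho\le1$, let $\mathcal H_\rho$ be the class of real profiles that extend analytically to $\{z:\operatorname{dist}(z,[-1,1])<\rho\}$ with modulus at most 1. Much of the analysis needs only an order $k\ge1$, a bound $M\ge1$ and a step size $h$ such that

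$$g_i\in C^{k+1}[-1,1],\quad |g_i^{(j)}|\le M\ \ (j\le k+1),\qquad h\le\frac1{2k},\qquad \nu\le (h/2)^{2k}. \tag{2}$$

The derivatives of $f$ at the origin are the multilinear forms

$$T_j(v_1,\dots,v_j)=\sum_i g_i^{(j)}(0)\prod_{l=1}^j a_i^Tv_l .$$

An argument $x^p$ stands for $p$ copies of $x$. We call $P_j(x)=T_j(x^j)$ the *Taylor forms* of $f$.

**Proposition 1.** *Assume (2), and let $v_1,\dots,v_j\in B$ with $j\le k$. The forward difference $h^{-j}\Delta_{hv_1}\cdots\Delta_{hv_j}f(0)$, computed from queries, is within $2kmMh$ of $T_j(v_1,\dots,v_j)$.*

*Proof.* The exact difference is an average of $D^jf(x)[v_1,\dots,v_j]$ over points with $|x|\le kh$, so it errs by at most $kmMh$. The query errors add at most $(2/h)^k\nu\le h$. ∎

We use two published inequalities for a nonzero polynomial $p$ of degree at most $k$. Kellogg's form of Markov's inequality [20] is

$$\|\partial_vp\|\le k^2|v|\,\|p\|. \tag{3}$$

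The Remez inequality of Brudnyi and Ganzburg [21] states that $\sup_\Omega|p|\le(4n\operatorname{vol}\Omega/\operatorname{vol}S)^k\sup_S|p|$ for a measurable subset $S$ of a convex body $\Omega\subset\mathbb R^n$. Hence, for $y$ uniform in $\Omega$,

$$\mathbb P\big(|p(y)|\le\tau^k\sup\nolimits_\Omega|p|\big)\le4n\tau. \tag{4}$$

The next lemma says that $m$ random points interpolate stably in any polynomial space of dimension at most $m$.

**Lemma 1.** *Let $W$ be a space of polynomials of degree at most $k$ on $\mathbb R^n$, with $\dim W\le m$. Let $y_1,\dots,y_m$ be independent, with $y_s$ uniform in a convex body $\Omega_s$. With probability at least $1-\delta$ there are $L_1,\dots,L_m\in W$ such that*

$$w=\sum_s w(y_s)L_s\quad\text{for all }w\in W,\qquad \sup\nolimits_{\Omega_s}|L_s|\le(4nm/\delta)^k .$$

*Proof.* Let $r=\dim W$. A nonzero polynomial vanishes only on a null set, so evaluation at $y_1,\dots,y_r$ is almost surely a bijection $W\to\mathbb R^r$. Let $L_1,\dots,L_r$ be the Lagrange basis, and set $L_s=0$ for $s>r$.

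Up to a scalar, $L_s$ is determined by the points other than $y_s$. Condition on these points and apply (4) with $\tau=\delta/(4nm)$. Since $L_s(y_s)=1$, the bound on $L_s$ fails with probability at most $\delta/m$. ∎

Our linear systems may be singular, so we solve them with Tikhonov regularization.

**Lemma 2.** *Let $Gu^*=b$, where $G\in\mathbb R^{m\times m}$, $\|u^*\|_1\le\Theta$ and $\Theta\ge1$. Let $\hat G,\hat b$ have entrywise errors at most $\zeta$. The minimizer $u$ of $|\hat Gu-\hat b|^2+m\zeta^2|u|^2$ satisfies*

$$\|u\|_1\le3\sqrt m\,\Theta,\qquad \|Gu-b\|_\infty\le6\sqrt m\,\Theta\zeta .$$

*Proof.* The objective at $u^*$ is at most $5m\zeta^2\Theta^2$. Hence $\|u\|_1\le\sqrt{5m}\,\Theta$ and $|\hat Gu-\hat b|\le\sqrt{5m}\,\Theta\zeta$. Passing to $G,b$ adds at most $\zeta(1+\|u\|_1)$ to each entry of the residual. ∎

## 3. THE ANALYSIS

Section 3.1 uses $m$ gradients to reduce the number of variables to $m$. Section 3.2 recovers the Taylor forms, and Section 3.3 combines them into a uniform approximation. None of these steps identifies a direction. Section 3.4 gives the scheme for wide sums, and Section 3.5 examines optimality.

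In Sections 3.1 and 3.2 we assume (2) and put

$$\delta'=\frac{\delta}{k+2},\qquad \Theta=m^2(4dm/\delta')^k .$$

There we always apply Lemma 1 to points uniform in a unit ball, with failure probability $\delta'$. It then gives $\sum_s\|L_s\|\le\Theta/m$. We write $X\lesssim Y$ for $X\le(2dmk/\delta)^{Ck^2}Y$ with an absolute constant $C$. In particular, $\Theta^k\lesssim1$.

### 3.1. Reduction to m variables

Let $m<d$. Draw $\xi_1,\dots,\xi_m,\chi_1,\dots,\chi_m$ independently and uniformly from $B$, and define the $d\times m$ matrices

$$X=[\nabla f(h\xi_1)\ \cdots\ \nabla f(h\xi_m)],\qquad E=\tfrac1m[\chi_1\ \cdots\ \chi_m].$$

Note that $\|E\|_{\rm op}\le1$. Query $f$ at the $m(d+1)$ points $h\xi_s$ and $h\xi_s+h^ke_v$. Difference quotients give each entry of $X$ within $mMh^k$, and therefore each entry of $X^TE$ within $\zeta=\sqrt d\,mMh^k$. For each $v\le d$, solve

$$X^TE\,u=X^Te_v \tag{5}$$

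as in Lemma 2. Let $U\in\mathbb R^{m\times d}$ have these solutions as its columns.

**Lemma 3.** *With probability at least $1-2\delta'$, for all $x\in B$ and $j\le k$,*

$$|Ux|\le R:=3\sqrt{dm}\,\Theta,\qquad |P_j(x)-P_j(EUx)|\lesssim Mh .$$

*Proof.* Apply Lemma 1 to the span of the linear forms $a_i^Tx$, with the points $\chi_s$. The vector $u^*=(mL_s(e_v))_s$ has $\|u^*\|_1\le\Theta$ and satisfies $a_i^TEu^*=a_i^Te_v$ for all $i$. The columns of $X$ are combinations of the $a_i$, so $u^*$ solves (5). Lemma 2 now gives $|Ux|\le R$. It also shows that $z=x-EUx$ satisfies $\|X^Tz\|_\infty\lesssim Mh^k$.

Consider the Taylor polynomial of $y\mapsto\partial_zf(hy)$,

$$w_z(y)=\sum_{j=1}^k\frac{h^{j-1}}{(j-1)!}\,T_j(y^{j-1},z).$$

It depends linearly on the $m$ numbers $a_i^Tz$. So all the $w_z$ lie in one space of dimension at most $m$, which does not depend on the random points. The Taylor remainder on $B$ is at most $mM|z|h^k$, and $\partial_zf(h\xi_s)=(X^Tz)_s$. Thus $|w_z(\xi_s)|\lesssim Mh^k$ for every $s$. Lemma 1, applied to this space and the points $\xi_s$, gives $\|w_z\|\lesssim Mh^k$.

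Differentiate $w_z$ at the origin $j-1$ times and use (3). We obtain $|T_j(y^{j-1},z)|\lesssim Mh^{k-j+1}\le Mh$ for $y\in B$. By homogeneity the same estimate holds for $|y|\le R$. The segment from $EUx$ to $x$ lies in that larger ball, and $\partial_zP_j(y)=jT_j(y^{j-1},z)$. Integrating along the segment proves the claim. ∎

### 3.2. Approximation of the Taylor forms

A Taylor form can have superpolynomially many coefficients. We therefore represent it as a product of $m\times m$ matrices whose entries are linear forms.

**Lemma 4.** *Let $f$ be a sum (1) in $n\le d$ variables. From at most $2m^2nk^2$ non-adaptive random queries one can compute forms $\hat P_j$ of degree $j$ such that, with probability at least $1-k\delta'$, $\|P_j-\hat P_j\|\lesssim Mh$ for all $j\le k$.*

*Proof.* Draw $y_1,\dots,y_m$ independently and uniformly from $B$. For $s,t\le m$, $v\le n$ and integers $p,q\ge0$ with $p+q<k$, query $f$ at

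$$h(py_s+qy_t)\qquad\text{and}\qquad h(py_s+qy_t+e_v).$$

The origin is among these points and gives $\hat P_0$. Fix $1\le j\le k$ and write $T=T_j$. For $0\le p<j$, Proposition 1 gives estimates of $T(y_s^p,e_v,y_t^{j-1-p})$. By linearity in the middle argument it also gives estimates of $T(y_s^{p+1},y_t^{j-1-p})$. All errors are at most $\zeta=2\sqrt n\,kmMh$.

Let $W_p=\operatorname{span}\{(a_i^Tx)^p:i\le m\}$. Assume that the conclusion of Lemma 1 holds for $W_1,\dots,W_k$. It holds trivially for the constants $W_0$. For each $p<j$, $s$ and $v$, consider the system

$$\sum_r u_r\,T(y_r^{p+1},y_t^{j-1-p})=T(y_s^p,e_v,y_t^{j-1-p}),\qquad t=1,\dots,m. \tag{6}$$

This system has a solution of controlled size. Indeed, interpolation in $W_{p+1}$ gives $(a_i^Tx)^{p+1}=\sum_r(a_i^Ty_r)^{p+1}L_r(x)$. Differentiating along $e_v$ at $y_s$ yields

$$(a_i^Ty_s)^p\,a_i^Te_v=\sum_r u_r^*\,(a_i^Ty_r)^{p+1},\qquad u_r^*=\frac{\partial_{e_v}L_r(y_s)}{p+1}.$$

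Multiply by $g_i^{(j)}(0)(a_i^Ty_t)^{j-1-p}$ and sum over $i$. This shows that $u^*$ solves (6), and $\|u^*\|_1\le k\Theta$ by (3).

Solve (6) from the estimates as in Lemma 2, and let the solution $u$ be row $s$ of a matrix $S_{p,v}$. The residual

$$x\mapsto T(y_s^p,e_v,x^{j-1-p})-\sum_ru_r\,T(y_r^{p+1},x^{j-1-p})$$

belongs to $W_{j-1-p}$, and its modulus at each $y_t$ is at most $6\sqrt m\,k\Theta\zeta$. Its norm is therefore at most $6\sqrt m\,k\Theta^2\zeta$.

Put $S_p(x)=\sum_vx_vS_{p,v}$ and $\phi_p(x)=\big(T(y_s^p,x^{j-p})\big)_{s\le m}$. For $x\in B$ we have shown that

$$\|\phi_p(x)-S_p(x)\phi_{p+1}(x)\|_\infty\lesssim Mh,\qquad \|S_p(x)\|_{\infty\to\infty}\le3\sqrt{nm}\,k\Theta .$$

Every entry of $\phi_0(x)$ equals $P_j(x)$. The vector $\phi_j$ is constant, and we hold an estimate $\hat\phi_j$ of it with error at most $\zeta$. Define $\hat P_j(x)$ as the first entry of $S_0(x)\cdots S_{j-1}(x)\hat\phi_j$. The error bound follows from

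$$\phi_0-S_0\cdots S_{j-1}\hat\phi_j=\sum_{p<j}S_0\cdots S_{p-1}(\phi_p-S_p\phi_{p+1})+S_0\cdots S_{j-1}(\phi_j-\hat\phi_j).\qquad∎$$

**Theorem 1.** *Assume (2) and let $n=\min(m,d)$. With at most $md+3m^2nk^2$ non-adaptive random queries and $\operatorname{poly}(d,m,k)$ operations, one obtains forms $\hat P_j$ such that, with probability at least $1-\delta$,*

$$\|P_j-\hat P_j\|\le(2dmk/\delta)^{Ck^2}Mh\qquad(0\le j\le k).$$

*Proof.* If $m\ge d$, use Lemma 4. Otherwise apply Lemma 4 to $y\mapsto f(Ey)$. This is a sum (1) in $m$ variables, with directions $E^Ta_i\in B$ and Taylor forms $P_j(Ey)$. Evaluate the resulting estimates at $y=Ux$. By homogeneity their errors grow by a factor of at most $R^k\lesssim1$, and Lemma 3 completes the bound.

The number of queries is at most $m(d+1)+2m^3k^2$. The matrix $E$ is drawn in advance, so no query depends on an answer. ∎

### 3.3. Approximation of f

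The Taylor series of $f$ need not converge on $B$. We sum it with weights that work for all profiles at once, using a logarithmic change of variable as in [22].

**Lemma 5.** *There is $R_\rho>1$ such that, for each $k$, explicit weights $\omega_0,\dots,\omega_k\in[0,1]$ satisfy*

$$\Big|g(t)-\sum_{j\le k}\omega_j\,g^{(j)}(0)\,t^j\Big|\le\frac{R_\rho^{-k}}{R_\rho-1}\qquad(g\in\mathcal H_\rho,\ |t|\le1).$$

*Proof.* Put $\lambda=\rho/2$, $\theta=1-e^{-1/\lambda}$ and $R_\rho=(1-e^{-1-1/\lambda})/\theta$. The function $\psi(w)=-\lambda\log(1-\theta w)$ has nonnegative Taylor coefficients, with $\psi(0)=0$ and $\psi(1)=1$. For $|w|\le R_\rho$,

$$-\lambda\log2\le\operatorname{Re}\psi\le1+\lambda,\qquad|\operatorname{Im}\psi|\le\pi\lambda/2 .$$

So $g(t\psi(w))$ is analytic and bounded by 1 on this disc. Truncate its series in $w$ at degree $k$ and set $w=1$. Cauchy's estimates give the stated error. The truncated sum has the stated form, where $j!\,\omega_j$ is the sum of the coefficients of $\psi^j$ up to degree $k$. That sum lies between 0 and $\psi(1)^j=1$. ∎

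**Theorem 2 (Main approximation theorem).** *Let $f$ be any sum (1) with $a_i\in B$ and $g_i\in\mathcal H_\rho$. Suppose that $\nu\le\exp(-C_\rho\log^4(dm/\epsilon\delta))$. A non-adaptive, randomized, polynomial time scheme uses at most*

$$md+C_\rho\,m^2\min(m,d)\log^2(m/\epsilon)$$

*queries and returns $\hat f$ with $\|f-\hat f\|\le\epsilon$, with probability at least $1-\delta$.*

*Proof.* Apply Lemma 5 to each $g_i$ at $t=a_i^Tx$. For some $k=O_\rho(\log(m/\epsilon))$ this gives $\|f-\sum_j\omega_jP_j\|\le\epsilon/2$. By Cauchy's estimates we may take $M=(k+1)!\,\rho^{-k-1}$.

Choose $h$ so that the error in Theorem 1 equals $\epsilon/(2k+2)$, and return $\hat f=\sum_j\omega_j\hat P_j$. Then $\log(1/h)=O_\rho(k^2\log(2dmk/\delta))$, so the hypothesis on $\nu$ implies (2). ∎

**Remark 1.** High precision cannot be avoided, even for $m=1$ (compare [6]). Take $g(t)=\pm(t/2)^k$ with $k=\lfloor\log_2d\rfloor-1$, and a random unit direction. Then $\|f\|\ge2/d$. Yet with high probability $|f|\le e^{-c\log^2d}$ at any polynomially many given points. Errors of that size therefore rule out accuracy $1/d$ from polynomially many queries.

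The argument also shows how much regularity is needed. For a positive sequence $(M_j)_{j\ge0}$, let $\mathcal G$ consist of all $g\in C^\infty[-1,1]$ with $|g^{(j)}|\le M_j$ for every $j$. Call $\mathcal G$ *quasi-analytic* if no nonzero member has a vanishing Taylor series at 0.

**Corollary 1.** *Consider sums (1) with profiles in $\mathcal G$, exact queries and success probability $2/3$.*

*(i) If $\mathcal G$ is quasi-analytic, then $md+C(\mathcal G,m,\epsilon)$ queries suffice for accuracy $\epsilon$, for all $d$.*

*(ii) Otherwise there are $\epsilon_0,c>0$ such that accuracy $\epsilon_0$ requires $e^{cd}/6$ queries, already for $m=1$.*

*Proof.* (i) Let $\epsilon_k$ be the supremum of $|g(1)|$ over those $g\in\mathcal G$ whose derivatives of order at most $k$ vanish at 0. Since $\mathcal G$ is compact in $C^\infty$ and quasi-analytic, $\epsilon_k\to0$.

Apply the Hahn–Banach theorem in the normed space with unit ball $\mathcal G$. It gives weights with $|g(1)-\sum_{j\le k}\omega_jg^{(j)}(0)|\le\epsilon_k$ on $\mathcal G$. The class is closed under $g\mapsto g(t\,\cdot)$ for $|t|\le1$, so $\|f-\sum_j\omega_jP_j\|\le m\epsilon_k$. Choose $k$ with $m\epsilon_k\le\epsilon/2$, and apply Theorem 1 with $h$ small enough.

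(ii) We use the spherical cap argument of [5]. After a reflection, some $g\in\mathcal G$ with vanishing Taylor series has $g(t_0)\neq0$ for a $t_0\in(0,1)$. Put $r=1-t_0$. Define $g_*(t)=g(t-r)$ for $t\ge r$ and $g_*(t)=0$ otherwise. Then $g_*\in\mathcal G$.

Let $f=\pm g_*(a^Tx)$, with a random sign and $a$ uniform on the sphere. The $N$ points queried when all answers are zero miss the cap $\{a^Tx>r\}$ with probability at least $1-Ne^{-dr^2/2}$. In that case the output does not depend on the sign. Accuracy $\epsilon_0=|g(t_0)|/2$ is thus reached with probability at most $1/2+Ne^{-dr^2/2}$. ∎

### 3.4. Approximation of the directions for wide sums

Fix $c\ge1$. Let $2\le m\le d^c$, with $d$ large in terms of $c$. We assume that

$$\text{the }a_i\text{ are independent, each uniform in some ball }\Omega_i\subset B\text{ of radius }\sigma. \tag{7}$$

The centres are arbitrary and may coincide. Define

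$$b=2^{\lceil5c\rceil},\quad r=\lceil\log_bm\rceil,\quad k=2(b-1)r+1,\qquad j=\Big\lceil\frac{2\log m}{\log d}\Big\rceil,\quad q=\lceil m^{1/j}\rceil .$$

Then $k=O_c(\log m)$, $j\le2c+1<k$ and $2\le q\le\sqrt d+1$. Our condition at the origin is

$$|g_i^{(k)}(0)|\ge\alpha,\qquad|g_i^{(j+1)}(0)|\ge\alpha\qquad(i\le m), \tag{8}$$

where $0<\alpha\le1$. The parameters $\alpha$ and $\sigma$ will affect the precision of the samples but not their number.

We fix two sets, each consisting of $m$ multi-indices.

- Each $\mu\in\mathcal I$ is supported on the coordinates $1,\dots,r+1$, has total degree $(b-1)r$, and satisfies $\mu_2,\dots,\mu_{r+1}<b$. There are $b^r\ge m$ candidates.
- Split the first $jq$ coordinates into $j$ blocks of length $q$. Each $\beta\in\mathcal J$ has a single 1 in each block and is zero elsewhere. There are $q^j\ge m$ candidates.

For a set $S$ of multi-indices, let $S^\downarrow$ be the set of multi-indices lying coordinatewise below a member of $S$. We query $f$ at the points $h\gamma$, where $\gamma$ ranges over

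$$\Gamma=\big(\{\mu+\mu'+e_v:\mu,\mu'\in\mathcal I,\ v\le jq\}\cup\{\beta+e_v:\beta\in\mathcal J,\ v\le d\}\big)^\downarrow .$$

By Proposition 1, these queries give $\partial^\gamma f(0)$ within $2kmMh$ for every $\gamma\in\Gamma$.

**Lemma 6.** $\#\Gamma\le(m+1)d+O_c(md^{3/4})$.

*Proof.* We use $(S+e_v)^\downarrow\subset S^\downarrow\cup(S^\downarrow+e_v)$. Since $m^{1/\log_2b}\le d^{1/5}$,

$$\#(\mathcal I+\mathcal I)^\downarrow\le k(2b)^r\le2bk\,m\,d^{1/5}.$$

The first part of $\Gamma$ is at most $jq+1$ times as large, so it has $O_c(md^{3/4})$ elements.

The second part has at most $(d+1)\,\#\mathcal J^\downarrow$ elements, and $\#\mathcal J^\downarrow\le m+(q+1)^j-q^j$. For $j=1$ this bound is $m+1$. For $j\ge2$ we have $m^{1/j}\ge d^{(j-1)/(2j)}\ge d^{1/4}$, so the bound is $m+O_c(m^{1-1/j})=m+O_c(md^{-1/4})$. ∎

**Theorem 3 (Wide sums).** *Assume (7), (8) and the derivative bounds in (2). Let $\kappa=(M/\alpha)(dm/\sigma\delta)^{k}$ and $0<\eta<1$. With probability at least $1-\delta$ over the directions, the following hold.*

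*(i) If $\nu\le(\eta/\kappa)^{Ck}$, then $(m+1)d+O_c(md^{3/4})$ queries at fixed points yield, in polynomial time, unit vectors with $\big|\hat a_i-a_i/|a_i|\big|\le\eta$, up to order and signs.*

*(ii) Suppose that $g_i\in\mathcal H_\rho$ and $\nu\le\exp(-C_{c,\rho}\log^3(d/\alpha\sigma\delta\epsilon))$. Then $O_\rho(m\log(m/\epsilon))$ further queries yield, in polynomial time, a sum $\hat f$ of $m$ ridge polynomials with $\|f-\hat f\|\le\epsilon$.*

*Proof.* We first describe the computation for exact derivatives. Let $V=[a_i^\mu]_{\mu\in\mathcal I,\,i\le m}$, where $a^\mu$ denotes a monomial. For $v\le jq$, form

$$H_v=\big[\partial^{\mu+\mu'+e_v}f(0)\big]_{\mu,\mu'\in\mathcal I}=V\operatorname{diag}\big(g_i^{(k)}(0)\,a_{iv}\big)V^T .$$

With $t_i=a_i/a_{i1}$, we have

$$Z_v:=H_vH_1^{-1}=V\operatorname{diag}(t_{iv})V^{-1}.$$

Compute unit eigenvectors $w_i$ of $Z_2$. Then $t_{iv}=w_i^TZ_vw_i$ for all $v\le jq$. These coordinates determine the matrix $Q=[t_i^\beta]_{\beta\in\mathcal J,\,i\le m}$. If $A$ is the matrix with rows $a_i^T$, then

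$$Y:=\big[\partial^{\beta+e_v}f(0)\big]_{\beta\in\mathcal J,\,v\le d}=Q\operatorname{diag}\big(g_i^{(j+1)}(0)\,a_{i1}^j\big)A .$$

The normalized rows of $Q^{-1}Y$ are the required directions.

We next show that this computation is well defined and well conditioned. Apply Lemma 1 to $\operatorname{span}\{x^\mu:\mu\in\mathcal I\}$, with the points $a_i$ and failure probability $\delta/4$. The rows of $V^{-1}$ are the coefficient vectors of the $L_i$. Chebyshev's growth bound, applied on lines through the centre of $\Omega_i$, gives $\|L_i\|\le(4/\sigma)^k\sup_{\Omega_i}|L_i|$. By (3), the entries of $V^{-1}$ are then at most $(64k^2dm/\sigma\delta)^k$ in modulus. The same argument bounds the inverse of $[a_i^\beta]=Q\operatorname{diag}(a_{i1}^j)$.

Now let $\tau=\delta/(8dm^2)$. Apply (4) to the linear function $a_{i1}$ of $a_i$. Apply it again, conditionally on $a_l$, to $a_{i2}a_{l1}-a_{l2}a_{i1}$. Outside an event of probability $\delta/2$ we obtain

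$$|a_{i1}|\ge\tau\sigma,\qquad|t_{i2}-t_{l2}|\ge\tau^2\sigma^2\qquad(i\neq l).$$

Thus $V,H_1,Q$ and their inverses, as well as all $H_v$ and $Y$, have norms at most $\kappa^{O(1)}$. The eigenvalue gaps of $Z_2$ and the row norms of $Q^{-1}Y$ are at least $\kappa^{-O(1)}$.

Suppose that the derivatives have errors at most $\zeta\le\kappa^{-C}$. In the basis $V$, the computed $Z_2$ is within $\kappa^{O(1)}\zeta$ of $\operatorname{diag}(t_{i2})$. Its Gershgorin discs are disjoint, so its eigenvalues are real and simple. The eigenvector equation then places its eigenvectors within $\kappa^{O(1)}\zeta$ of the exact ones, up to sign. The remaining products, the inversion of $Q$ and the normalization multiply the errors by $\kappa^{O(1)}$. Taking $h=\eta\kappa^{-C'}$ with a large constant $C'$ proves (i).

For (ii), take $K=O_\rho(\log(m/\epsilon))$ and weights from Lemma 5 such that $\|f-\sum_{p\le K}\omega_pP_p\|\le\epsilon/2$. Let $M$ be Cauchy's bound for the derivatives of order up to $\max(k,K)+1$. Query $f$ at $p\eta\hat a_l$ for $1\le p\le K$ and $l\le m$. Proposition 1, with order $K$ and step $\eta$, gives each $P_p(\hat a_l)$ within $2KmM\eta$.

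Fix $1\le p\le K$. By (i) there are coefficients $|u_i^*|\le M$ such that $\sum_iu_i^*(\hat a_i^Tx)^p$ is within $KmM\eta$ of $P_p$ on $B$. So for the Gram matrix $G=[(\hat a_i^T\hat a_l)^p]$ we know $Gu^*$ within $\zeta=3KmM\eta$. Lemma 2 with $\Theta=mM$ returns a vector $u$ for which

$$\Big\|\sum_i(u_i-u_i^*)(\hat a_i^Tx)^p\Big\|^2\le\Big|\sum_i(u_i-u_i^*)\hat a_i^{\otimes p}\Big|^2=(u-u^*)^TG(u-u^*)\le24m^3M^2\zeta .$$

Set $\hat P_p=\sum_iu_i(\hat a_i^Tx)^p$, let $\hat P_0$ be the answer at the origin, and return $\hat f=\sum_p\omega_p\hat P_p$. With $\eta=\epsilon^2(2KmM)^{-C}$, the total error is at most $\epsilon$.

Finally, put $\ell=\log(d/\alpha\sigma\delta\epsilon)$. Both $k$ and $K$ are $O_{c,\rho}(\ell)$, and $\log(\kappa/\eta)=O_{c,\rho}(\ell^2)$. The assumed precision therefore suffices for both rounds. ∎

**Remark 2.** Condition (8) holds, for some $\alpha>0$, in every network with a non-polynomial analytic activation, nonzero output weights and generic biases. As $m\to\infty$, the count in (i) is asymptotic to $m(d-1)$, the number of degrees of freedom in the unit directions.

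### 3.5. Lower bounds and the cubic term

**Theorem 4.** *Let $2\le m\le d$ and $r=\lfloor m/2\rfloor$. Suppose that the profile class contains $\lambda t^2$ for all $|\lambda|\le c_0$, as $\mathcal H_\rho$ does with $c_0=1/4$. Consider a randomized, adaptive scheme that reaches accuracy $\epsilon$ with probability $2/3$ for every sum (1), using at most $N$ exact queries. Then*

$$N\ge(1-C\epsilon^2/c_0^2)\,r(d-r).$$

*Proof.* Write $x=(y,z)\in\mathbb R^r\times\mathbb R^{d-r}$. Let $f_G(x)=\theta\,y^TGz$, where $\theta=c_0/(6\sqrt d)$ and $G$ is a standard Gaussian matrix with $D=r(d-r)$ entries. By the singular value decomposition, $f_G$ is a sum of $2r$ ridge functions with profiles $\pm\theta s_it^2/2$, where the $s_i$ are the singular values of $G$. Since $\mathbb E\|G\|_{\rm op}\le\sqrt{2d}$, these profiles are admissible with probability at least $7/8$. So the scheme succeeds on $f_G$ with probability greater than $1/2$.

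Each answer is a linear functional of $G$. Given the answers and the random choices of the scheme, $G$ is therefore standard Gaussian on an affine subspace of dimension at least $D-N$. Since $\|f_G\|=\theta\|G\|_{\rm op}/2$, the matrices for which a given output is correct form a set of Frobenius diameter at most $4\epsilon\sqrt r/\theta$.

A set of standard Gaussian measure at least $1/2$ in dimension $p$ has diameter $\Omega(\sqrt p)$, because two independent draws both lie in it with probability at least $1/4$. Hence $D-N=O(\epsilon^2rd/c_0^2)$. The claim follows from $rd\le2D$. ∎

The cubic term in Theorem 2 is not needed if computation is free.

**Proposition 2.** *With exact queries and unlimited computation, the guarantee of Theorem 2 holds for $\delta=1/3$ with $md+O_\rho(m\min(m,d)\log^2(m/\epsilon))$ queries.*

*Proof.* We replace Lemma 4 by the following procedure in $n=\min(m,d)$ variables. Draw $N=Cmn\log(k+1)$ points $y_s$ uniformly from $B$. Estimate all $P_j(y_s)$ within $\zeta=2kmMh$, using $k$ queries on each ray and one at the origin. Let $\hat P_j$ be any linear combination of $m$ $j$-th powers of linear forms that fits these estimates within $\zeta$.

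Consider the sets $\{y:p(y)^2>t\}$, where $p$ is a combination of $2m$ such powers. Each is defined by one polynomial inequality of degree at most $2k+2$ in $O(mn)$ parameters. Their VC dimension is thus $O(mn\log(k+1))$ [23]. By the net theorem [24], for $C$ large the points meet every such set of relative volume at least $1/2$, for all $j\le k$, with probability at least $8/9$.

By (4), the set $\{|p|>(8n)^{-k}\|p\|\}$ has relative volume at least $1/2$ when $p\neq0$. Taking $p=P_j-\hat P_j$ gives $\|p\|\le2(8n)^k\zeta\lesssim Mh$. The rest of the proof of Theorem 2 is unchanged. ∎

An efficient scheme with a smaller exponent would have the following consequence.

**Proposition 3.** *Let $0<\gamma<1$. Suppose that sums (1) with $m=d$ and profiles in $\mathcal H_\rho$ can be learned to accuracy $\epsilon$, with probability $2/3$, in polynomial time from $d^{3-\gamma}\operatorname{polylog}(d/\epsilon)$ exact queries. Then for each fixed $K>0$ and all large $n$, there is a randomized polynomial time test on cubic forms in $n$ variables with two properties.*

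*(i) It accepts every sum of at most $n^{1+\gamma/3}$ cubes $(a_i^Tx)^3$ with $a_i\in B$, with probability at least $2/3$.*

*(ii) If independent $N(0,n^{-2K})$ noise is added to the coefficients of any cubic form, it accepts with probability at most $1/n$.*

*Proof.* Put $d=\lfloor n^{1+\gamma/3}\rfloor$ and $\epsilon=n^{-K-3}$. Given a cubic form $p$, run the scheme on $p/8$, viewed as a function of $d$ variables. Reject if it exceeds its time or query bounds. Otherwise accept if $|\hat f-p/8|\le\epsilon$ at all points $(e_u+e_v+e_w)/3$ with $u,v,w\le n$. Since $t^3/8\in\mathcal H_\rho$, property (i) holds.

The scheme makes $n^{3-\gamma^2/3}\operatorname{polylog}n<\binom{n+2}3$ queries. So in case (ii), given the answers, $p$ retains a Gaussian component of standard deviation $n^{-K}$ along some form $p_0$ with unit coefficient vector. One coefficient of $p_0$ is at least $n^{-3/2}$ in modulus. The ten test points supported on any three coordinates determine a ternary cubic, so $|p_0|=\Omega(n^{-3/2})$ at some test point. The acceptance probability is therefore $O(\epsilon n^{K+3/2})\le1/n$. ∎

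**Remark 3.** As far as we know, efficient tests that accept all third order tensors of a given rank stop at rank linear in $n$. Kothari, Moitra and Wein [25] reach $(2-o(1))n$ and prove a linear limit for a broad class of flattening methods. Proposition 3 is a reduction to this problem. It is not an unconditional lower bound.

Table 1 compares the sampling complexities.

| Source | Terms | Assumptions | Samples |
|---|---|---|---|
| [3] | $m=1$ | $C^2$, and $C^3$ near 0; $g'(0)\neq0$ | $O(d)$ |
| [3] | $m=1$ | same smoothness; $g'(0)=0\neq g''(0)$ | $O(d^4)$ |
| [6] | $m=1$ | analytic | $O(d\log^2(d/\epsilon))$ |
| [9] | any $m$ | Lipschitz; separation; queries outside $B$ | polynomial |
| Theorem 2 | any $m$ | analytic | $md+O(m^3\log^2(m/\epsilon))$ |
| Theorem 3 | $2\le m\le d^c$ | analytic; (7) and (8) | $(m+1)d+O(md^{3/4}+m\log(m/\epsilon))$ |
| Theorem 4 | $2\le m\le d$ | analytic; small $\epsilon$ | $\Omega(md)$ |

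**Table 1.** Sampling complexities for unknown profiles. The rows for [3] omit the cost of interpolating the profile. The upper bounds for analytic profiles use high precision samples.

## 4. CONCLUSIONS

About one precise sample per weight suffices to learn a sum of analytic ridge functions efficiently in two regimes. The first is $m^2\log^2(m/\epsilon)=o(d)$, with no further assumption. The second allows any polynomial $m$, with perturbed directions, non-degenerate profiles and $\log(m/\epsilon)=o(d)$. In neither regime does a conditioning parameter enter the number of samples.

Three questions remain open. The leading constants in Theorems 2 and 4 differ by a factor of about two. The necessity of the cubic term for efficient schemes rests only on Proposition 3. We also do not know whether the count in Theorem 3 can be achieved with inverse polynomial noise.
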